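# An Approximation Theoretic Perspective on Conformal Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal training fits a classifier with a minibatch loss designed to make its prediction sets small. Correia et al. (2024) proposed three such objectives, all upper bounds on the conditional entropy, and left open which performs best. In this work, we determine, up to logarithmic factors, how well *any* minibatch loss can perform. We judge a loss by the worst-case ratio between the average set size of the model it selects and that of the best calibrated candidate. With $K$ labels and batches of size $n$, the optimal ratio is $\tilde\Theta(1+\sqrt K/n)$. The lower bound assumes no convexity, smoothness or boundedness, and an explicit loss built from Chebyshev polynomials nearly attains it. The entropy bounds have ratio close to $K$, even with unlimited calibration data. We also prove two further limits: (i) bounded losses optimized to inverse-polynomial accuracy reach a constant ratio only at batch size $\tilde\Theta(K^2)$, and (ii) in federated learning, the best objective that averages a local rule over clients has ratio $\Theta(\sqrt K)$, however much data each client holds.

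## 1 Introduction

When a classifier informs a high-stakes decision, its user needs to know which labels cannot be ruled out. Conformal prediction (CP) [2] answers with a set that contains the true label with probability $1-\alpha$. The guarantee holds for every model, but the size of the set depends heavily on the model. *Conformal training* [3, 4] therefore simulates CP on each minibatch and minimizes a loss computed from the result. Correia et al. [1] derived three such objectives from information theory, the *DPI*, *model-based Fano* and *simple Fano* bounds, and extended them to federated learning. Their training algorithm accepts an arbitrary batch loss, so it is natural to ask how much a better loss could gain.

In this work, we answer that question using approximation theory. If the model class contains the true conditional distribution, minimizing the cross-entropy already gives the smallest sets. We thus consider arbitrary classes, and compare the model an objective selects with the best calibrated member of the class.

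| Objective | Worst-case ratio of set sizes |
|---|---|
| Cross-entropy and DPI bound | $\Omega(K/\log K)$ |
| Both Fano bounds, with $m$ calibration points | $\Omega(K^{1-O(1/\sqrt m)}/\log K)$ |
| Best average of local client objectives | $\Theta(\sqrt K)$ |
| Best loss on batches of size $n$ | $\tilde\Theta(1+\sqrt K/n)$ |

Every selection rule has ratio $O(K)$, so in this sense the entropy bounds are nearly the worst possible. A loss on single examples improves on them quadratically. Beyond that, progress requires larger batches, and no loss has a constant ratio until $n$ is about $\sqrt K$.

Section 2 gives the background. Section 3 presents the lower bounds, Section 4 the losses that match them, and Section 5 the federated case. We discuss related work in Section 6 and conclude in Section 7. All proofs are in the appendices.

## 2 Background

Throughout, there are $K\ge4$ labels, $\alpha\in(0,1/4]$, and logarithms are natural. The letters $c,C$ denote positive absolute constants.

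### 2.1 Conformal Prediction

A model maps an input $X$ to a probability vector $Q$ over the labels. We identify a model $f$ with its *profile*, the joint law of $(Q,Y)$. It is *calibrated* if $\mathbb P(Y=y\mid Q)=Q_y$ for all $y$.

For $\theta\in(0,\infty]$, let $\mathcal C_\theta=\{y:Q_y\ge1/\theta\}$. The *inefficiency* of $f$ is

$$S_\alpha(f)=\inf\{\mathbb E|\mathcal C_\Theta| : \mathbb P(Y\notin\mathcal C_\Theta)\le\alpha\},$$

where $\Theta$ ranges over random thresholds independent of the data. Note that $3/4\le S_\alpha\le K$. For a calibrated model, $S_\alpha$ is the average set size of threshold CP (THR) with random tie-breaking and an exactly calibrated threshold. By the Neyman–Pearson lemma, no set predictor based on $Q$ does better [5]. Our lower bounds use only calibrated models, so changing the score function cannot repair the selected model.

We next recall the objectives of [1]. Let $\mathcal C$ be the THR set computed from $m$ calibration points, and let $E=\{Y\in\mathcal C\}$. Write $\alpha_m=\alpha-1/(m+1)$ and $h_b$ for the binary entropy. The bounds are

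$$\mathrm{DPI}=h_b(\alpha)+(1-\alpha)\log Q(E)+\alpha_m\log Q(E^c)-\mathbb E\log Q_Y,$$

$$\mathrm{Fano}=h_b(\alpha)+\alpha\,\mathbb E[\Lambda\mid E^c]+(1-\alpha_m)\,\mathbb E[\Lambda\mid E].$$

Here $Q(E)$ is the probability of coverage when the test label is drawn from the model. In the simple Fano bound, $\Lambda$ is the logarithm of the number of labels on the same side of $\mathcal C$ as $Y$. In the model-based version, it is the negative log-probability of $Y$ under $Q$ conditioned on that side. All three bounds are at least $H(f):=H(Y\mid Q)$ [1, Propositions 3.1 and 3.2 and Corollary 3.1].

### 2.2 Conformal Training as Ranking by a Polynomial

An *objective* is any function $L$ of the profile. It is a *batch objective of size $n$* if

$$L(f)=\mathbb E\,\ell\big((Q_1,Y_1),\dots,(Q_n,Y_n)\big),\qquad (Q_i,Y_i)\overset{\text{iid}}{\sim}f. \tag{1}$$

The loss $\ell$ may depend on $\alpha$, $K$ and $n$. It may split the batch, sort scores, compute quantiles and form hard or soft sets, with any internal randomness averaged out. We only ask that it be finite when each observed label has positive predicted probability. This covers the training loop of [1, Algorithm 1] with any such loss.

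**Definition 2.1.** Let $\rho\ge1$, $\varepsilon\in[0,1/2]$ and $\gamma\ge0$. An objective is *$\rho$-efficient with slack $\varepsilon$ and tolerance $\gamma$* if, for every data distribution, every calibrated model $f$ and every model $g$,

$$L(g)\le L(f)+\gamma\quad\Longrightarrow\quad S_{(1+\varepsilon)\alpha}(g)\le\rho\,S_\alpha(f). \tag{2}$$

Slack and tolerance are zero unless mentioned.

In words, over any model class, every minimizer is within a factor $\rho$ of the best calibrated member. Slack lets the selected model undercover slightly, and tolerance accounts for inexact minimization.

On a mixture of finitely many finitely supported profiles, (1) is a polynomial of degree at most $n$ in the mixture weights. This polynomial need not approximate $S_\alpha$, or any fixed function of it. It only has to put well-separated models in the right order, and that freedom is the main difficulty in proving a lower bound.

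## 3 Approximation Theory Applied to Conformal Training

In this section, we first measure the objectives of [1] and then give our main result, which applies to all losses.

### 3.1 Entropy Bounds as Objectives

**Proposition 3.1 (Entropy Bounds).** Let $m+1\ge1/\alpha$. If the cross-entropy or the DPI bound is $\rho$-efficient, then $\rho\ge cK/\log K$. If either Fano bound is $\rho$-efficient, then

$$\rho\ge c\,K^{1-4/(3\sqrt{m+1})}/\log K .$$

The proof is in Appendix C.1. Suppose a fraction $\alpha$ of the inputs have uniformly random labels, so that CP can give up on them. A further fraction $1/\log K$ of such inputs adds only one nat of entropy, but about $K/\log K$ labels to the average set. An objective that tracks the entropy closely barely notices the change.

### 3.2 A Lower Bound for Every Batch Loss

**Theorem 3.2 (Batch Size Bound).** If a batch objective of size $n$ is $\rho$-efficient with slack $\varepsilon$, then

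$$\frac{\rho^2}{K}+\varepsilon\ \ge\ \frac{c}{(n\log 2n)^2}.$$

In particular, without slack, $\rho\ge c\sqrt K/(n\log2n)$. This holds even if (2) is required only for calibrated $g$.

We give the proof in Appendices C.2 and C.3. Its starting point is that inefficiency is constant in the fraction of hopeless inputs up to a critical value, and then rises with slope about $K$. Comparisons with better and worse models trap $L$ in a band along one flat segment. Chebyshev's inequality limits how fast $L$ can leave the band, and further comparisons transfer that limit to a two-parameter family of models. Finally, a weighted Markov inequality shows that $L$ varies too slowly on this family to separate the two models that defined the band.

### 3.3 Bounded Losses

Theorem 3.2 allows a loss whose range is exponentially larger than the differences it must resolve. Once we exclude this, the required batch size is much larger.

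**Theorem 3.3 (Bounded Losses).** Let $\ell$ take values in $[0,1]$, and let $1\le M\le n$. If its objective is $\rho$-efficient with slack $\varepsilon$ and tolerance $e^{-M}$, then

$$\frac{\rho^3}{K}+\rho\varepsilon\ \ge\ \frac{c}{\sqrt n\,M^{3/2}\log^2 2M}.$$

See Appendix C.4. For constant $\rho$, slack at most $1/K$ and tolerance $K^{-O(1)}$, the two theorems together give $n\ge K^2/\operatorname{polylog}K$.

## 4 Near-Optimal Conformal Training

Our losses are built from the standard Lagrangian for set prediction [5, 7]:

$$a_\theta(Q,Y)=|\mathcal C_\theta|+\theta\big(\mathbf 1\{Y\notin\mathcal C_\theta\}-\alpha\big),\qquad A_\theta(f)=\mathbb E\,a_\theta .$$

Every model has $A_\theta\ge-\alpha\theta$. For a calibrated model, including label $y$ costs $1$ and excluding it costs $\theta Q_y$ in expectation. Thus $\mathcal C_\theta$ minimizes the Lagrangian, and

$$A_\theta(f)\le S_\alpha(f)\qquad\text{for all calibrated }f\text{ and all }\theta\in(0,\infty). \tag{3}$$

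Let $T_n$ be the Chebyshev polynomial of degree $n$. Set

$$J=\lceil2\log_2n\rceil,\quad b=\log\big(8(J+1)\big),\quad W=\frac{n\sqrt K}{b},\quad \theta_j=\frac{2^{\,j-J}W}{\alpha}\quad(0\le j\le J).$$

With $\varphi(x)=T_n(1+2x/W)$, define the *Chebyshev objective*

$$L=\varphi(A_{\theta_J})+\frac1{J+1}\sum_{j=0}^J\varphi(A_{\theta_j}). \tag{4}$$

This is a batch objective of size $n$. To obtain the loss, expand $\varphi$ and replace each power $A_\theta^i$ by the product of $a_\theta$ over $i$ distinct examples.

**Theorem 4.1 (Chebyshev Objective).** The objective (4) is $\rho$-efficient with

$$\rho=36+\frac{7b\sqrt K}{n}=O\Big(1+\frac{\sqrt K\,\log\log(16n)}{n}\Big).$$

For $n=1$, minimizing (4) amounts to minimizing the pointwise loss $|\mathcal C_\theta|+\theta\mathbf 1\{Y\notin\mathcal C_\theta\}$, with $\theta$ of order $\sqrt K/\alpha$. This already has ratio $O(\sqrt K)$.

For fixed $\alpha$, the batch size $K^2$ in Section 3.3 is also correct up to logarithmic factors.

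**Proposition 4.2.** If $n\ge4K^2/\alpha^2$, some loss with values in $[0,1]$ is $9$-efficient with tolerance $\alpha/(2K)$.

Both results are proved in Appendix C.5.

## 5 The Distributed Learning Setting

To train without pooling data, Correia et al. [1, Section 5.1] average a locally calibrated bound over clients. Apart from a term involving only an auxiliary model, their objective has the form

$$L(f)=\sum_z\mathbb P(Z=z)\,\Gamma(f_z), \tag{5}$$

where $f_z$ is the profile at client $z$. We let $\Gamma$ be any real-valued function, which allows unlimited local data and exact local calibration. As in their main federated experiments, inefficiency is measured on the pooled distribution.

**Proposition 5.1 (Federated Bound).** There is a task with at most four clients and three calibrated models on which every objective of the form (5) has a minimizer with inefficiency at least $\sqrt{K-1}/5$ times that of the best model.

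The proof is in Appendix C.6. Since a single task defeats every $\Gamma$, tuning the local rule to the task does not help. The pointwise loss of Section 4 has the form (5), so the optimal federated ratio is $\Theta(\sqrt K)$.

## 6 Related Work

Conformal training was developed by Bellotti [4] and Stutz et al. [3], among others, and given its information-theoretic form in [1]. The closest earlier result on batch size is by Shi et al. [6]. Under regularity assumptions, they place the error of the minibatch-quantile size loss between $\Omega(1/n)$ and $\tilde O(1/\sqrt n)$, and they propose learning the quantile by bilevel optimization. Their lower bound concerns the value of that loss. Ours concerns the model selected by an arbitrary loss, and we know of no earlier bound of this kind for conformal training.

Zhang and Bates [7] build information measures from the Lagrangian of Section 4, and show by examples that Shannon information and set size can rank features differently. Proposition 3.1 quantifies that phenomenon for the objectives of [1]. Behboodi et al. [8] bound the size of transductive sets through entropy and dispersion, which limits the best predictor regardless of how it is trained.

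That batch losses have polynomial expectations goes back to Halmos [9]. Casalaina-Martin et al. [10] use this fact to study which properties can be elicited exactly from several observations. Proposition 5.1 adapts the convexity argument of elicitation theory, due to Osband [11]. Extracting growth from order constraints through Markov's inequality is familiar from lower bounds for perceptrons [12], and unbiased estimates of Chebyshev polynomials are used in support estimation [13]. Lemma B.2 is a variant of the Nevai–Totik inequality for the weight $e^{-|x|}$ [14], and we prove the form we need.

## 7 Conclusion

We have shown that the best worst-case guarantee available to a conformal training loss is $\tilde\Theta(1+\sqrt K/n)$. Entropy bounds fall far short of it. Bounded losses need batches of size about $K^2$ to reach a constant ratio, and averages of local objectives cannot beat $\sqrt K$. Better guarantees with many labels and small batches therefore require a different training procedure, such as one that carries a threshold or a multiplier from batch to batch.

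## A Limitations and Other Remarks

**Remaining gaps.** Theorems 3.2 and 4.1 differ by a factor of order $\log n\,\log\log n$. We show that Theorem 3.3 is tight, up to logarithmic factors, only at constant ratio and fixed $\alpha$. Our upper bounds let the selected model be arbitrary, but compare it only with calibrated candidates.

**Scope.** Theorems 3.2 and 3.3 concern a loss fixed before the task is seen. They do not cover procedures with additional state, such as that of [6]. All our results are worst-case statements about population objectives, so they do not conflict with the experiments in [1].

**Optimization.** The losses of Section 4 are discontinuous, and the Chebyshev loss has a range exponential in $n$. Their purpose is to show that the lower bounds are nearly tight. We report no experiments and make no claim about gradient descent.

## B Background on Polynomial Inequalities

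**Lemma B.1 (Chebyshev's extremal property [15]).** If a real polynomial $u$ of degree at most $d$ satisfies $|u|\le1$ on $[-w,0]$, then for $t\ge0$,

$$|u(t)|\le T_d(1+2t/w)=\cosh\big(2d\operatorname{arsinh}\sqrt{t/w}\big)\le e^{2d\sqrt{t/w}}.$$

**Lemma B.2.** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $d\ge1$, and let $u$ be a complex polynomial of degree at most $d$ with $|u(t)|\le e^{2d\sqrt{t/w}}$ on $[0,w]$. Then $|u(z)|\le e$ for all complex $z$ with $|z|\le c_0w/(d\log2d)^2$.

*Proof.* Rescale so that $w=1$, and put $t(\zeta)=-(1-\zeta)^2/(4\zeta)$. On the unit circle, $t(\xi)=|1-\xi|^2/4\in[0,1]$. Hence the polynomial $p(\zeta)=\zeta^du(t(\zeta))$ satisfies $\log|p(\xi)|\le d|1-\xi|$ there.

Let $\eta\le1/2$ and $|z|\le\eta^2/4$. The two solutions of $t(\zeta)=z$ have product one, so we can choose one with $|\zeta|\le1$. It satisfies $|1-\zeta|^2=4|\zeta z|\le\eta^2$, and so $\tau:=1-|\zeta|\le\eta$.

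If $\tau=0$, then $\log|p(\zeta)|\le d\eta$. Otherwise, we bound the subharmonic function $\log|p|$ by its Poisson integral. With $\xi$ uniform on the circle,

$$\log|p(\zeta)|\le d\,\mathbb E\Big[\big(\eta+|\xi-\zeta|\big)\frac{1-|\zeta|^2}{|\xi-\zeta|^2}\Big]\le d\eta+2d\tau\,\mathbb E\frac1{|\xi-\zeta|}\le Cd\eta\log\frac e\eta .$$

The last step uses $|\xi-\zeta|\ge c(\tau+|\arg(\xi/\zeta)|)$ and the monotonicity of $\tau\log(e/\tau)$.

Since $|\zeta|^{-d}\le e^{2d\eta}$, we obtain $\log|u(z)|\le Cd\eta\log(e/\eta)$ in both cases. This is at most $1$ when $\eta$ is a small enough absolute multiple of $1/(d\log2d)$. ∎

## C Proofs of Main Theoretical Results

Every profile constructed below has a uniform label marginal. Any finite collection of such profiles can be realized on one data distribution. Draw $Y$, draw the model outputs independently given $Y$, and let $X$ be the tuple of outputs. Each model then reads one coordinate of $X$. We also use that mixtures of calibrated profiles are calibrated.

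### C.1 Entropy Bounds

*Proof of Proposition 3.1.* Let $U_r$ be the calibrated profile in which $Q$ is uniform on a uniformly random set of $r$ labels. Put $p=\alpha+1/\log K\le1$ and $g=(1-p)U_1+pU_K$. Then

$$H(g)=\alpha\log K+1,\qquad S_\alpha(g)\ge(p-\alpha)K=K/\log K .$$

We first find $\Delta$ with $L(g)\le H(g)+\Delta$. For the cross-entropy, $\Delta=0$. For the DPI bound, $\Delta=\log2$ suffices, because its two middle terms are nonpositive.

In either Fano bound, $0\le\Lambda\le\log K$ for this model. The weights $\alpha$ and $1-\alpha_m$ exceed $\mathbb P(E^c)$ and $\mathbb P(E)$ by nonnegative amounts that sum to $1/(m+1)$. Hence

$$L(g)\le\log2+\frac{\log K}{m+1}+\mathbb E\Lambda .$$

Since $m+1\ge1/\alpha$, the conformal threshold is one of the calibration scores, so labels of probability zero are excluded. Thus $\Lambda=0$ on covered points from $U_1$.

The test point is missed when its score is among the $\lfloor\alpha(m+1)\rfloor$ worst of all $m+1$ scores. Points from $U_K$ rank worse than points from $U_1$. By exchangeability, the probability of a missed point from $U_1$ is

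$$\frac{\mathbb E\big(\lfloor\alpha(m+1)\rfloor-\mathrm{Bin}(m+1,p)\big)_+}{m+1}\le\frac1{2\sqrt{m+1}},$$

where we used $p\ge\alpha$ and bounded the mean deviation by the standard deviation. So $\mathbb E\Lambda\le H(g)+\log K/(2\sqrt{m+1})$. As $m+1\ge4$, we may take $\Delta=\log2+\log K/\sqrt{m+1}$.

Now let $r=\lceil e^{4(\Delta+1)/3}\rceil$. We claim that $\rho\ge K/(r\log K)$, which gives both statements. The claim is trivial if $r>K$. Otherwise, $f=(1-\alpha)U_r+\alpha U_K$ has $S_\alpha(f)\le r$, and

$$L(f)\ge H(f)=(1-\alpha)\log r+\alpha\log K\ge H(g)+\Delta\ge L(g).$$

The claim follows from (2). ∎

### C.2 The Hard Family

Let $k=K-1$. For $1\le j\le k$, let $V_j$ be the calibrated profile in which $Q$ puts mass $1-2\alpha$ on one label and $2\alpha/j$ on each of $j$ others, all chosen uniformly at random.

For a mixture of the $V_j$, an optimal predictor includes the top label and then covers the tails in increasing order of $j$. At level $(1+\varepsilon)\alpha$, it must cover tails of total mixture weight $(1-\varepsilon)/2$. Writing $j(t)$ for the quantile function of the index $j$, we get

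$$S_{(1+\varepsilon)\alpha}=1+\int_0^{(1-\varepsilon)/2}j(t)\,dt. \tag{6}$$

Let $L$ be a batch objective of size $n$ that satisfies (2), and put

$$\delta=6\rho^2/k+\varepsilon\ \le\ 8(\rho^2/K+\varepsilon).$$

Theorems 3.2 and 3.3 are immediate if $\delta>1/4$, so assume $\delta\le1/4$. Then $k\ge24\rho$. The integers $r=\lceil8\rho\rceil$ and $s=\lfloor k/(2\rho)\rfloor$ therefore lie in $[1,k]$, and $s\ge k/(3\rho)$. For $-\frac12\le y\le x\le\frac12$, define

$$\mu(x,y)=(\tfrac12-x)V_1+(x-y)V_s+(\tfrac12+y)V_k,\qquad \nu(y)=(\tfrac12-y)V_r+(\tfrac12+y)V_k,$$

$$F(x,y)=L(\mu(x,y))-L(\mu(0,0)),\qquad G(y)=L(\nu(y))-L(\mu(0,0)),\qquad \omega=F(\delta,\delta).$$

Both $F$ and $G$ are polynomials of degree at most $n$, which we extend to complex arguments.

**Lemma C.1.** The following hold.

1. $\omega>\gamma$, and $0<G(y)<\omega$ for $-\frac12\le y\le0$.
2. $0<F(x,y)<G(x)$ for $\delta\le x\le\frac12$ and $-\frac12\le y\le0$.
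3. $0<F(x,x)<G(2\rho x)$ for $\delta\le x\le1/(4\rho)$.

*Proof.* Write $S=S_\alpha$ and $S'=S_{(1+\varepsilon)\alpha}$. The contrapositive of (2) says that $S'(g)>\rho S(f)$ implies $L(g)>L(f)+\gamma$. By (6), for $y\le0\le x$,

$$S(\mu(x,y))\le2+sx,\qquad S(\mu(x,x))\le2+kx,\qquad S(\nu(y))=1+r/2\le6\rho .$$

For all admissible arguments, (6) also gives

$$S'(\mu(x,y))>s(x-\tfrac\varepsilon2),\qquad S'(\nu(y))>\tfrac r4\ge2\rho,\qquad \min\{S'(\mu(x,x)),\,S'(\nu(x))\}>k(x-\tfrac\varepsilon2).$$

Since $S(\mu(0,0))\le2$, every profile with $S'>2\rho$ has objective greater than $L(\mu(0,0))+\gamma$. This applies to every $\nu(y)$. It also applies to $\mu(x,y)$ when $x\ge\delta$, because $s(\delta-\varepsilon/2)\ge2\rho$. That proves all the lower bounds.

The three upper bounds follow, in order, from these inequalities, where $x\ge\delta$:

$$k(\delta-\tfrac\varepsilon2)\ge\rho\cdot6\rho,$$

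$$k(x-\tfrac\varepsilon2)\ge\tfrac12kx+3\rho^2\ge\rho(2+sx),$$

$$k(2\rho x-\tfrac\varepsilon2)\ge\rho kx+6\rho^2\ge\rho(2+kx).\qquad∎$$

### C.3 Batch Size Bound

*Proof of Theorem 3.2.* Put $w=1/4$ and $R=c_0w/(n\log2n)^2$. It suffices to show $\delta\ge cR$, so we may assume $\delta\le R/2$ and $2n\sqrt{\delta/w}\le1$.

Lemma C.1(1) and Lemma B.1 give $G(x)\le\omega e^{2n\sqrt{x/w}}$ for $x\ge0$. By Lemma C.1(2) and $\sqrt{\delta+t}\le\sqrt\delta+\sqrt t$,

$$|F(\delta+t,y)|\le e\,\omega\,e^{2n\sqrt{t/w}}\qquad\text{for }t\in[0,w],\ y\in[-w,0].$$

Apply Lemma B.2 in $t$, with $y$ fixed. This gives $|F(x,y)|\le e^2\omega$ for complex $x$ with $|x-\delta|\le R$ and real $y\in[-w,0]$. For each such $x$, apply the lemma again to $t\mapsto F(x,-t)/(e^2\omega)$. We obtain

$$|F(x,y)|\le e^3\omega\qquad\text{for complex }x,y\text{ with }|x-\delta|\le R,\ |y|\le R .$$

In particular, $z\mapsto F(z,z)$ is bounded by $e^3\omega$ on the disc $|z|\le R/2$, and it vanishes at $0$. By the Schwarz lemma,

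$$\omega=F(\delta,\delta)\le e^3\omega\cdot\frac{2\delta}{R}.$$

Since $\omega>0$, we conclude that $\delta\ge R/(2e^3)$. ∎

### C.4 Bounded Losses

*Proof of Theorem 3.3.* Let $D(z)=F(z,z)$. Conditioning on the number of examples drawn from $V_k$ shows that both $D$ and $G$ have the form

$$\sum_{i=0}^n b_i\binom ni(\tfrac12+z)^i(\tfrac12-z)^{n-i},\qquad|b_i|\le1 .$$

The parallelogram law gives $|\frac12+z|+|\frac12-z|\le\sqrt{1+4|z|^2}$. Both polynomials are therefore bounded by $e^{2n|z|^2}$ on the complex plane.

Put $w=\frac14\sqrt{M/n}\le\frac14$ and $d=\lceil3M\rceil$. Let $\tilde D,\tilde G$ be the Taylor polynomials of degree $d$ at $0$. By Cauchy's estimates on the circle $|z|=4w$, their errors on $|z|\le w$ are at most

$$e^{2M}\sum_{i>d}4^{-i}\le e^{-M}=\gamma<\omega .$$

By Lemma C.1(1), $|\tilde G|\le2\omega$ on $[-w,0]$. Lemma B.1 then gives

$$G(y)\le3\omega\,e^{2d\sqrt{y/w}}\qquad\text{for }y\in[0,w].$$

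Set $v=w/(4\rho)$ and $R=c_0v/(d\log2d)^2$. We claim that $\delta\ge cR$, and may assume $\delta\le R/2$ and $2d\sqrt{\delta/v}\le1$. For $\delta\le x\le2v$, Lemma C.1(3) gives

$$0<D(x)<G(2\rho x)\le3\omega\,e^{2d\sqrt{x/v}}.$$

Hence $|\tilde D(\delta+t)|\le4e\,\omega\,e^{2d\sqrt{t/v}}$ for $t\in[0,v]$. By Lemma B.2, $|\tilde D|\le4e^2\omega$ on $|z-\delta|\le R$, and so $|D|\le5e^2\omega$ on $|z|\le R/2$.

Since $D(0)=0$ and $D(\delta)=\omega$, the Schwarz lemma gives $\delta\ge R/(10e^2)$. Substituting the values of $v$, $w$ and $d$,

$$\rho\delta\ge\frac{c}{\sqrt n\,M^{3/2}\log^22M}.\qquad∎$$

### C.5 Matching Losses

Fix thresholds $\theta_0,\dots,\theta_J$ with $\theta_j=2\theta_{j-1}$, and an arbitrary model $g$. Write

$$\sigma_j=\mathbb E|\mathcal C_{\theta_j}|,\qquad e_j=\mathbb P(Y\notin\mathcal C_{\theta_j})-\alpha,\qquad x_j=A_{\theta_j}(g)=\sigma_j+\theta_je_j .$$

**Lemma C.2.**

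1. If $e_J>0$, then all $x_j>0$ and $S_\alpha(g)\le\max\{1,K/(\alpha\theta_J)\}\,x_J$.
2. If $e_J\le0$, then $S_\alpha(g)\le2\max_j(x_j)_++\alpha\theta_0$.

*Proof.* The $e_j$ are nonincreasing, which gives the positivity in the first case. There, output the full label set with probability $e_J/(\alpha+e_J)$, and $\mathcal C_{\theta_J}$ otherwise. The miscoverage is $\alpha$ and the average size is at most $\sigma_J+Ke_J/\alpha$, as required.

In the second case, let $j$ be the first index with $e_j\le0$. If $j=0$, use $\mathcal C_{\theta_0}$, for which $\sigma_0\le x_0+\alpha\theta_0$. Otherwise, choose $\lambda\in[0,1]$ with $\lambda e_{j-1}+(1-\lambda)e_j=0$, and mix the two thresholds with these weights. The miscoverage is $\alpha$, and the average size is

$$\lambda(\sigma_{j-1}+\theta_je_{j-1})+(1-\lambda)(\sigma_j+\theta_je_j)\le2\lambda x_{j-1}+(1-\lambda)x_j.\qquad∎$$

*Remark.* These bounds are met by ordinary split CP in the limit of a large calibration set. Score each label by the first $j$ for which it belongs to $\mathcal C_{\theta_j}$, or by $J+1$ if there is none, and break ties at random.

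*Proof of Theorem 4.1.* Let $f$ be calibrated, let $S=S_\alpha(f)$, and suppose $L(g)\le L(f)$. All arguments of $\varphi$ in (4) are at least $-W$. We have $|\varphi|\le1$ on $[-W,0]$ and $\varphi(0)=1$, and $\varphi$ is convex and strictly increasing on $[0,\infty)$. By (3), it follows that $L(g)\le2\varphi(S)$.

Suppose first that $e_J>0$. Then every $\varphi(x_j)\ge1$, and convexity gives

$$\varphi(x_J)\le2\varphi(S)-1\le\varphi(2S).$$

Thus $x_J\le2S$, and Lemma C.2 yields $S_\alpha(g)\le2\max\{1,b\sqrt K/n\}\,S$.

Suppose now that $e_J\le0$. Since every $\varphi(x_j)+1$ is nonnegative,

$$\varphi(x_j)\le(J+1)(L(g)+2)\le4(J+1)\varphi(S)\le\varphi(S)\cosh b .$$

For $x\ge0$ we have $\varphi(x)=\cosh(2n\operatorname{arsinh}\sqrt{x/W})$. Also, $\cosh(a+b)\ge\cosh a\cosh b$ for $a\ge0$. Hence every positive $x_j$ satisfies

$$\operatorname{arsinh}\sqrt{x_j/W}\le\operatorname{arsinh}\sqrt{S/W}+\beta,\qquad\beta:=\frac b{2n}\le1.04 .$$

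Using $\sinh(a+\beta)\le e^\beta\sinh a+\sinh\beta\le3\sinh a+2\beta$ and squaring, we get $x_j\le18S+2b^2W/n^2$. Since $\alpha\theta_0\le W/n^2$ and $S\ge3/4$, Lemma C.2 gives

$$S_\alpha(g)\le36S+\frac{5b^2W}{n^2}\le\Big(36+\frac{7b\sqrt K}{n}\Big)S.\qquad∎$$

*Proof of Proposition 4.2.* Take $J=\lceil\log_2K\rceil$ and $\theta_j=2^{\,j-J}K/\alpha$. Let $\hat x_j$ be the batch average of $a_{\theta_j}$, and use the loss $\max_j(\hat x_j)_+$. Since $|\mathcal C_\theta|\le\theta$, this loss lies in $[0,2K/\alpha]$, and $\hat x_j$ has standard deviation at most $\theta_j/\sqrt n$. For every model, Jensen's inequality and $\sum_j\theta_j\le2K/\alpha$ give

$$\max_j(x_j)_+\le L\le\max_j(x_j)_++\frac{2K}{\alpha\sqrt n}\le\max_j(x_j)_++1 .$$

If $f$ is calibrated and $L(g)\le L(f)+1$, then (3) and Lemma C.2 give

$$S_\alpha(g)\le2\big(S_\alpha(f)+2\big)+1\le9\,S_\alpha(f).$$

Multiplying the loss by $\alpha/(2K)$ completes the proof. ∎

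### C.6 Federated Bound

*Proof of Proposition 5.1.* Let $k=K-1$, $s=\lceil\sqrt k\rceil$, $t=1/s$ and $y=1/(2(s-1))$, so that $y\le t\le\frac12$. Give the clients the following weights and local profiles, omitting any client of weight zero.

| Client weight | $\frac12-t$ | $t-y$ | $y$ | $\frac12$ |
|---|---|---|---|---|
| $f$ | $V_1$ | $V_s$ | $V_s$ | $V_k$ |
| $g_1$ | $V_1$ | $V_1$ | $V_k$ | $V_k$ |
| $g_2$ | $V_s$ | $V_s$ | $V_s$ | $V_s$ |

Since $(1-t)y=t/2$, every objective of the form (5) satisfies

$$L(f)=(1-t)L(g_1)+tL(g_2).$$

Hence $g_1$ or $g_2$ is a minimizer. On the other hand, (6) gives

$$S_\alpha(f)\le\tfrac52,\qquad S_\alpha(g_1)>ky\ge\tfrac12\sqrt k,\qquad S_\alpha(g_2)>\tfrac s2\ge\tfrac12\sqrt k.\qquad∎$$
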